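\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cqfd}{\hfill\rule{2mm}{2mm}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Capa}{Cap}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Shrinkage estimators under non-quadratic balanced losses: critical dimensions and a nonlinear admissibility criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the estimation of $\theta$ from $X\sim N_p(\theta,I_p)$ under the balanced loss $\omega\rho(\|\delta-X\|)+(1-\omega)\|\delta-\theta\|^2$, $0<\omega<1$. For $\rho(t)=t^q$ with $1<q<2$, and $s=q/(q-1)$, we prove that $X$ is inadmissible if and only if $p>s$, and that a proper Bayes minimax estimator exists if and only if $p>s^2$. The James-Stein estimator is then never minimax. A shrinkage factor that is a polynomial in $1/\|X\|^2$ can improve on $X$ only if it has no term of positive degree below $s/2$, and such an improvement exists if and only if $p>4\lceil s/2\rceil-2$. For a class of convex functions $\rho$ containing these powers and the square, we extend Brown's admissibility theorem: under a boundedness condition and a regularity condition, a generalized Bayes estimator is admissible if and only if a nonlinear capacity vanishes. For the same class, one integral test decides the admissibility of $X$ under every spherically symmetric density for which $X$ has finite risk.
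\end{abstract}

\section{Introduction}
The estimation of a normal mean under squared error is organized around three results. Stein \cite{s56} and James and Stein \cite{js61} showed that the maximum likelihood estimator (MLE) is inadmissible exactly when $p\geq3$. Strawderman \cite{st71,st72} found that proper Bayes minimax estimators appear at $p=5$. Brown \cite{b71} showed that admissible estimators are generalized Bayes, and that those of bounded risk are characterized by the recurrence of a diffusion, or equivalently by the vanishing of a Dirichlet capacity. Roshka \cite{r26} gives a recent account of this correspondence.

Zellner \cite{z94} proposed to add a goodness-of-fit term to the loss. When both terms are quadratic, a linear change of the estimator reduces the problem to squared error (Dey et al.\ \cite{dgs99}), so the three results carry over. Under this loss, Benkhaled, Terbeche and Hamdaoui \cite{bth21} studied estimators obtained by adding terms $X/\|X\|^{2k}$, with $p>4k-2$, to the James-Stein estimator. Related constructions for squared error are due to Li and Kuo \cite{lk82} and Guo and Pal \cite{gp92}. In the tables of \cite{bth21} the higher powers bring only small gains, and that paper closes by suggesting the spherically symmetric case.

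There is no such reduction for the general balanced losses $\omega\rho(\|\delta-X\|)+(1-\omega)\rho(\|\delta-\theta\|)$ of Jafari Jozani et al.\ \cite{jmp12}. Marchand and Strawderman \cite{ms20} obtained improvements on $X$ for scale mixtures of normals with $p\geq3$, and Hobbad et al.\ \cite{hmo21} did so for spherical densities with $p\geq4$. For losses of this additive form, both papers take $t\mapsto\rho(\sqrt t)$ concave with a finite derivative at zero. The fit term is then quadratic near zero, and the powers $t^q$ with $q<2$ are excluded.

We show that the theory changes in the excluded case, and that the higher powers of \cite{bth21} take the place of the James-Stein term. Let $X\sim N_p(\theta,I_p)$, and let the loss be
\[
\omega\|\delta-X\|^q+(1-\omega)\|\delta-\theta\|^2,\qquad 0<\omega<1,\quad 1<q<2 .
\]
With $s=q/(q-1)$, the following statements hold however small $\omega$ is.
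\begin{itemize}
\item The MLE is inadmissible if and only if $p>s$. In that case an explicit admissible estimator dominates it (Theorem \ref{t:thresholds}).
\item A proper Bayes minimax estimator exists if and only if $p>s^2$. No symmetry of the prior is assumed (Theorem \ref{t:thresholds}).
\item A polynomial estimator that dominates the MLE contains no term $X/\|X\|^{2k}$ with $0<2k<s$. Such an estimator exists if and only if $p>4\lceil s/2\rceil-2$ (Theorem \ref{t:poly}).
\end{itemize}
The classical conditions $p>2$ and $p>4$ are thus the values at $s=2$ of $p>s$ and $p>s^2$.

Our main theorem is the counterpart of Brown's (Theorem \ref{t:brown}). It covers a class of convex fit functions that includes the square. It applies to priors whose posterior mean stays within a bounded distance of $X$ and which satisfy a regularity condition, automatic for Zellner's loss. The Dirichlet integral is replaced by the sum of a non-quadratic energy and a weighted quadratic energy. For the estimator $X$ we also remove normality and allow a non-quadratic precision term. In particular, under $\omega\|\delta-X\|^q+(1-\omega)\|\delta-\theta\|^q$ the condition $p>s$ is necessary and sufficient for inadmissibility, for every spherical density with a finite moment of order $q$ (Theorem \ref{t:sph}).

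Several ideas come from earlier work. The plan of the proof of Theorem \ref{t:brown} is Brown's \cite{b71}, and the use of two posterior draws follows Eaton \cite{e92}. The differential inequality of Proposition \ref{p:flux} is modelled on \cite{s56,st72}, and the minimaxity calculation on Baranchik \cite{ba70}. Energies with two such terms occur in the criticality theory of the $s$-Laplacian (Pinchover et al.\ \cite{ptt08}). The construction in Theorem \ref{t:sph} is related to the description of nonlinear parabolicity by flows of finite energy (Gol'dshtein and Troyanov \cite{gt99}).

Section 2 collects preliminary facts. Section 3 treats admissibility, minimax Bayes estimators, polynomial estimators and spherical errors, in this order. Section 4 gives some exact numerical values. Two lemmas are proved in the Appendix.

\section{Preliminaries}
Except in Section \ref{s:sph}, $X\sim N_p(\theta,I_p)$. We write $\varphi$ for the standard normal density, $B_r$ for the ball of radius $r$ about the origin, and $\sigma$ for the area of the unit sphere. The letter $A$ denotes positive constants that may change from line to line. The relation $f_1\asymp f_2$ means $A^{-1}f_2\leq f_1\leq Af_2$.

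A \emph{prior} is a nonzero measure $\pi$ whose marginal $m_\pi=\varphi*\pi$ is finite everywhere. It is \emph{proper} if its mass is finite. Put $v_\pi=\nabla\log m_\pi$, and let $E^x$ be the posterior expectation given $X=x$. Then
\[
v_\pi(x)=E^x(\theta)-x,\qquad E^x e^{\langle t,\theta-x\rangle}=e^{\|t\|^2/2}\,\frac{m_\pi(x+t)}{m_\pi(x)} .
\]
If $\|v_\pi\|\leq K$ everywhere, it follows that
\begin{equation}\label{e:post}
m_\pi(x)\leq e^{K\|x-y\|}m_\pi(y),\qquad \sup_x E^xe^{\lambda\|\theta-x\|}<\infty\quad\text{for every }\lambda>0 .
\end{equation}
In this case $v_\pi$ is Lipschitz, since its Jacobian is the posterior covariance minus $I_p$.

If $E_\theta|u(X)|<\infty$ for all $\theta$, then $E_\theta u(X)$ is a smooth function of $\theta$, with gradient $E_\theta[(X-\theta)u(X)]$. We also use Stein's identity \cite{s81}.

\begin{lemma}\label{l:stein}
Let $u$ be locally absolutely continuous on almost every line parallel to the $i$th axis. Then $E_\theta[(X_i-\theta_i)u(X)]=E_\theta[\partial_iu(X)]$ whenever both expectations converge absolutely.
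\end{lemma}

The next statement is the strict form of a moment inequality from \cite[Lemma 3.2]{bth21}. For $\alpha<p$ put
\[
\mu(\alpha)=E_0\|X\|^{-\alpha}=2^{-\alpha/2}\,\frac{\Gamma((p-\alpha)/2)}{\Gamma(p/2)} .
\]

\begin{lemma}\label{l:ratio}
If $0<\alpha<\alpha'<p$ and $\theta\neq0$, then
\[
\frac{E_\theta\|X\|^{-\alpha'}}{E_\theta\|X\|^{-\alpha}}<\frac{\mu(\alpha')}{\mu(\alpha)} .
\]
\end{lemma}
\paragraph{Proof} The likelihood ratio of $\|X\|$ under $\theta$ and under $0$ is strictly increasing. Under the central law weighted by $\|X\|^{-\alpha}$, its covariance with the strictly decreasing function $\|X\|^{\alpha-\alpha'}$ is therefore negative. This is the stated inequality. \cqfd

\section{Main results}
\begin{definition}
Let $1<q\leq2$ and $s=q/(q-1)$. The class $\mathcal C_q$ consists of the functions $\rho\in C^1[0,\infty)\cap C^2(0,\infty)$ such that $\rho(0)=0$ and, for $t>0$,
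\[
\rho'(t)>0,\qquad q-1\leq\frac{t\rho''(t)}{\rho'(t)}\leq1 .
\]
For $\rho\in\mathcal C_q$ and $0<\omega<1$, the balanced loss is
\begin{equation}\label{e:loss}
L_\omega(\delta,\theta)=\omega\rho(\|\delta-X\|)+(1-\omega)\|\delta-\theta\|^2 ,
\end{equation}
and $R_\omega(\delta,\theta)$ is the associated risk.
\end{definition}

The class contains $t^q$ and $t^2$. Each member is convex with $\rho'(0)=0$, and $\rho(\sqrt t)$ is concave. Integrating $(t\rho')'=\rho'+t\rho''$ gives
\begin{equation}\label{e:rho}
q\rho(t)\leq t\rho'(t)\leq2\rho(t),\qquad \varepsilon^2\rho(t)\leq\rho(\varepsilon t)\leq\varepsilon^q\rho(t)\quad(0<\varepsilon\leq1).
\end{equation}
By convexity we need only consider nonrandomized estimators. The MLE has constant risk $(1-\omega)p$. It is minimax, because $L_\omega$ is at least $1-\omega$ times the squared error.

Put $\tau=\omega/(1-\omega)$ and $c(t)=\{t^2+\tau\rho(t)\}/2$, so that $c\in\mathcal C_q$. For an estimator $X+\gamma(X)$ define
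\begin{equation}\label{e:delta}
\Delta(\gamma,\theta)=\frac{R_\omega(X+\gamma,\theta)-R_\omega(X,\theta)}{2(1-\omega)}
=E_\theta\big[c(\|\gamma\|)+\langle\gamma,X-\theta\rangle\big].
\end{equation}
The integrand is at least $\|\gamma\|^2/4-\|X-\theta\|^2$, and the risk is finite exactly when $E_\theta\|\gamma\|^2<\infty$. The \emph{regret} of $\gamma$ under a proper prior $\Pi$, not necessarily of mass one, is
\[
\mathcal R(\gamma,\Pi)=\int\Delta(\gamma,\theta)\,\Pi(d\theta)-\inf_{\gamma'}\int\Delta(\gamma',\theta)\,\Pi(d\theta).
\]

Let $g$ be the inverse function of $c'$, and set
\[
H(t)=\int_0^tg(u)\,du,\qquad \kappa(t)=\frac{g(t)}t,\qquad\kappa(0)=\kappa(0+).
\]
For a vector $y$ we write $H(y)=H(\|y\|)$. Its gradient $G(y)=\kappa(\|y\|)y$ is a bijection of $\R^p$. Finally, put
\[
D(v,w)=H(v+w)-H(v)-\langle G(v),w\rangle .
\]
The proofs of the next two lemmas are in the Appendix. The first is an estimate of a kind familiar in nonlinear elliptic theory. The second is the condition of Blyth \cite{bl51} and Stein \cite{s55}, in the form that we need.

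\begin{lemma}\label{l:convex}
\begin{itemize}
\item[i)] We have $g(t)\leq t$, $g(t)\leq tg'(t)\leq(s-1)g(t)$ and $2H(t)\leq tg(t)\leq sH(t)$. For $\lambda\geq1$, $\lambda^2H(t)\leq H(\lambda t)\leq\lambda^sH(t)$. The map $G$ is Lipschitz.
\item[ii)] Uniformly in $v,w\in\R^p$, $\;D(v,w)\asymp H(w)+\kappa(\|v\|)\|w\|^2$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:blyth}
Let $X+\gamma$ have finite risk at every $\theta$.
\begin{itemize}
\item[i)] If $\mathcal R(\gamma,\Pi_n)\to0$ for proper priors $\Pi_n$ that are all bounded below by one nonzero measure, then $X+\gamma$ is admissible.
\item[ii)] If $X+\gamma$ is admissible, there are finitely supported priors $\Pi_n$ with $\Pi_n(\{0\})=1$ and $\mathcal R(\gamma,\Pi_n)\to0$.
\end{itemize}
\end{lemma}

\subsection{Generalized Bayes estimators and admissibility}
\begin{proposition}\label{p:bayes}
Under the loss (\ref{e:loss}), the posterior expected loss for a prior $\pi$ has the unique minimizer
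\[
\delta_\pi=X+G(v_\pi(X))=X+b_\pi(X)\,v_\pi(X),\qquad b_\pi=\kappa(\|v_\pi\|).
\]
For every measurable field $v$ and every proper prior $\Pi$,
\begin{equation}\label{e:regret}
\mathcal R(G(v),\Pi)=\int D(v,v_\Pi-v)\,m_\Pi\,dx .
\end{equation}
\end{proposition}
\paragraph{Proof} The posterior mean of the integrand in (\ref{e:delta}) is $c(\|\gamma\|)-\langle\gamma,v_\pi\rangle$. Since $H$ is the convex conjugate of $c$, we have $c(\|G(v)\|)=\langle G(v),v\rangle-H(v)$. For $\gamma=G(v)$ the posterior mean is therefore
\[
D(v,v_\pi-v)-H(v_\pi),
\]
which is smallest exactly at $v=v_\pi$. For a proper prior $\Pi$ we integrate against $m_\Pi$. The second term is integrable, because $\int H(v_\Pi)m_\Pi\leq\frac12\int\|v_\Pi\|^2m_\Pi\leq\frac p2\,\Pi(\R^p)$. \cqfd

\medskip
Thus $\delta_\pi$ moves from $X$ a fraction $b_\pi(X)$ of the way to the posterior mean. For Zellner's loss this fraction is the constant $1-\omega$.

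\begin{definition}
A prior $\pi$ is \emph{regular} if, for some $K$,
\begin{equation}\label{e:reg}
\|v_\pi(x)\|\leq K,\qquad b_\pi(x)\leq Ke^{K\|x-y\|}\,b_\pi(y)
\end{equation}
for all $x$ and all $y$ with $\|y\|\geq K$. The \emph{energy} of a function $u$ is
\[
\mathcal E_\pi(u)=\int\big\{H(\nabla u)+b_\pi\|\nabla u\|^2\big\}\,m_\pi\,dx .
\]
The \emph{capacity} $\Capa_\pi(r)$ is the infimum of $\mathcal E_\pi(u)$ over compactly supported Lipschitz functions $u$ with $0\leq u\leq1$ and $u=1$ on $B_r$.
\end{definition}

\begin{theorem}\label{t:brown}
Let $X\sim N_p(\theta,I_p)$, and consider the loss (\ref{e:loss}) with $\rho\in\mathcal C_q$.
\begin{itemize}
\item[i)] Every admissible estimator whose risk is finite everywhere equals $\delta_\pi$ almost everywhere, for some prior $\pi$.
\item[ii)] If $\pi$ is regular, then $\delta_\pi$ is admissible if and only if $\Capa_\pi(r)=0$ for every $r>0$.
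\item[iii)] Let $\pi$ be regular and spherically symmetric. Regard $m_\pi$ and $b_\pi$ as functions of $r=\|x\|$, and put $M(r)=r^{p-1}m_\pi(r)$. Then $\delta_\pi$ is admissible if and only if
\begin{equation}\label{e:radial}
\int_1^\infty\min\left\{c'\!\left(\frac1{M(r)}\right),\ \frac1{b_\pi(r)M(r)}\right\}dr=\infty ,
\end{equation}
where $1/0=\infty$.
\end{itemize}
\end{theorem}

For $\rho(t)=t^2$ the second condition in (\ref{e:reg}) is automatic, and $\mathcal E_\pi$ is a multiple of the weighted Dirichlet integral. Part ii) is then Brown's criterion for bounded $v_\pi$.

\paragraph{Proof} i) Write the estimator as $X+G(v)$ and take $\Pi_n$ from Lemma \ref{l:blyth} ii). Since $m_{\Pi_n}\geq\varphi$, formula (\ref{e:regret}) and Lemma \ref{l:convex} give $\int H(v_{\Pi_n}-v)\varphi\to0$. Along a subsequence, $v_{\Pi_n}\to v$ almost everywhere.

Let $\nu_n$ be the probability measure proportional to $e^{-\|\theta\|^2/2}\Pi_n(d\theta)$, and let $\Psi_n$ be the logarithm of its Laplace transform. This function is convex, with $\Psi_n(0)=0$ and $\nabla\Psi_n(x)=x+v_{\Pi_n}(x)$. Hence
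\[
\Psi_n(x)\leq\langle x,x+v_{\Pi_n}(x)\rangle .
\]
So $\sup_n\Psi_n(x)<\infty$ for almost every $x$, and by convexity for every $x$. A further subsequence of $\nu_n$ therefore converges weakly to a probability measure $\nu$, and the Laplace transforms and their gradients converge. The prior $\pi(d\theta)=e^{\|\theta\|^2/2}\nu(d\theta)$ satisfies $v_\pi=v$ almost everywhere.

\medskip
ii) We drop the index $\pi$ from $m$, $v$, $b$ and $\mathcal E$. The risk of $\delta_\pi$ is finite because $v$ is bounded.

\emph{Necessity.} Suppose that $\delta_\pi$ is admissible. Fix $r$, take $\Pi_n$ from Lemma \ref{l:blyth} ii), and put
\[
h_n=m_{\Pi_n}/m,\qquad w_n=\nabla\log h_n=v_{\Pi_n}-v .
\]
There is an $\varepsilon>0$, independent of $n$, such that $h_n\geq\varphi/m\geq2\varepsilon$ on $B_r$. Each $h_n$ tends to zero at infinity, since $m_{\Pi_n}$ has Gaussian decay and $m(x)\geq m(0)e^{-K\|x\|}$. Thus
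\[
u_n=\min\{1,(h_n/\varepsilon-1)_+\}
\]
is a competitor for $\Capa_\pi(r)$. On the set $\{\varepsilon<h_n<2\varepsilon\}$ we have $\|\nabla u_n\|\leq2\|w_n\|$ and $m\leq m_{\Pi_n}/\varepsilon$. Elsewhere $\nabla u_n=0$ almost everywhere. Lemma \ref{l:convex} and (\ref{e:regret}) give $\mathcal E(u_n)\leq A\,\mathcal R(G(v),\Pi_n)\to0$.

\emph{Sufficiency.} Fix $r\geq K$ with $\pi(B_r)>0$. Let $u_0$ be a competitor for $\Capa_\pi(r+1)$, and let $u(x)$ be the average of $u_0$ over $x+B_1$. The prior $\Pi=u^s\pi$ is proper, and it is bounded below by the restriction of $\pi$ to $B_r$. By Lemma \ref{l:blyth} i), it is enough to prove
\begin{equation}\label{e:key}
\mathcal R(G(v),\Pi)\leq A\,\mathcal E(u_0)
\end{equation}
with $A$ independent of $u_0$.

Let $\theta,\theta'$ be independent draws from the posterior of $\pi$ given $x$. Put
\[
h(x)=E^x u(\theta)^s,\qquad Y=\|\theta-\theta'\|\,|u(\theta)-u(\theta')| .
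\]
Then $m_\Pi=hm$, and
\[
w:=v_\Pi-v=\frac{E^x\big[(\theta-\theta')\{u(\theta)^s-u(\theta')^s\}\big]}{2h}.
\]
The inequality $|y^s-z^s|\leq s|y-z|(y^{s-1}+z^{s-1})$ and symmetry give
\[
\|w\|\leq\frac sh\,E^x\big[u(\theta)^{s-1}Y\big].
\]
Let $\Phi(t)$ be either $H(t)$ or $t^2$, extended radially to vectors. Both are convex and satisfy $\Phi(\lambda t)\leq\lambda^s\Phi(t)$ for $\lambda\geq1$. Jensen's inequality for the weight $u(\theta)^s/h$ yields
\begin{equation}\label{e:jensen}
h\,\Phi(w)\leq E^x\left[u(\theta)^s\,\Phi\!\left(\frac{sY}{u(\theta)}\right);\,u(\theta)>0\right]\leq s^s\,E^x\Phi(Y).
\end{equation}

Let $T=\max\{\|\theta-x\|,\|\theta'-x\|\}$, so that $Y\leq4T^2\sup_{x+B_T}\|\nabla u\|$. Since $\nabla u$ is an average of $\nabla u_0$ over unit balls,
\[
\Phi(Y)\leq A(1+4T^2)^s\int_{\|y-x\|\leq T+1}\Phi(\nabla u_0(y))\,dy .
\]
By (\ref{e:post}), every exponential moment of $T$ is bounded in $x$. Therefore
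\begin{equation}\label{e:kernel}
E^x\Phi(Y)\leq A\int e^{-(2K+1)\|x-y\|}\,\Phi(\nabla u_0(y))\,dy .
\end{equation}
Only points with $\|y\|\geq K$ contribute, since $u_0$ is constant on $B_K$. For these points, (\ref{e:post}) and (\ref{e:reg}) give
\[
m(x)\leq e^{K\|x-y\|}m(y),\qquad b(x)m(x)\leq Ke^{2K\|x-y\|}b(y)m(y).
\]
By (\ref{e:regret}) and Lemma \ref{l:convex} ii), the regret is at most $A\int\{H(w)+b\|w\|^2\}hm\,dx$. We insert (\ref{e:jensen}) and (\ref{e:kernel}) for the two choices of $\Phi$ and integrate first in $x$. This proves (\ref{e:key}).

\medskip
iii) Let $e(r)$ be the integrand in (\ref{e:radial}). It is positive and continuous, and it satisfies $Mg(e)\leq1$ and $Mbe\leq1$.

Suppose that the integral diverges. Given $r_1\geq1$, choose $r_2$ so that $I=\int_{r_1}^{r_2}e\geq1$. Let $u$ be the radial function that decreases from $1$ to $0$ on $[r_1,r_2]$ with derivative $-e/I$. By Lemma \ref{l:convex} i),
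\[
\mathcal E(u)\leq\frac\sigma{I^2}\int_{r_1}^{r_2}M\{e\,g(e)+be^2\}\,dr\leq\frac{2\sigma}I .
\]
Letting $r_2\to\infty$ shows that every capacity is zero.

Suppose that the integral converges, and choose $r_1$ with $\int_{r_1}^\infty e\leq1/2$. If $t>e(r)$, then $Mg(t)>1$ or $Mbt>1$. Hence, for all $t\geq0$,
\[
t\leq e(r)+sM(r)\{H(t)+b(r)t^2\}.
\]
Apply this to $t=\|\nabla u\|$, where $u$ is a competitor for $\Capa_\pi(r_1)$. Integrating along each ray from $r_1$ and averaging over directions gives $1\leq\frac12+s\,\mathcal E(u)/\sigma$. So $\Capa_\pi(r_1)>0$. \cqfd

\subsection{Minimax estimators and the two critical dimensions}
In this subsection and the next, $\rho(t)=t^q$ with $1<q<2$, so that $s>2$. We call (\ref{e:loss}) the \emph{power balanced loss}. Here
\begin{equation}\label{e:power}
c'(t)=t+\frac{q\tau}2\,t^{q-1},\qquad g(t)\sim\Big(\frac{2t}{q\tau}\Big)^{s-1}\quad(t\to0).
\end{equation}
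In particular $\kappa(t)\asymp t^{s-2}$ on bounded intervals.

Let $\overline E_r$ denote expectation when $\theta$ is uniform on the sphere of radius $r$ and $X\sim N_p(\theta,I_p)$ given $\theta$. For a correction $\gamma$ put
\[
N(r)=\big(\overline E_r\|\gamma(X)\|^q\big)^{1/q},\qquad J(r)=\frac\tau2\int_0^rt^{p-1}N(t)^q\,dt .
\]

\begin{proposition}\label{p:flux}
Under the power balanced loss, let $X+\gamma$ be minimax, with $\gamma$ not almost everywhere zero. Then $p>s$ and
\begin{equation}\label{e:J}
J(r)\leq Ar^{p-s}\qquad(r>0).
\end{equation}
If moreover $X+\gamma=\delta_\pi$, then
\begin{equation}\label{e:logm}
\overline E_r\log m_\pi(X)\geq-q(p-s)\log r-A\qquad(r\geq1).
\end{equation}
\end{proposition}
\paragraph{Proof} Minimaxity means that $\Delta(\gamma,\theta)\leq0$ for all $\theta$. In particular $E_\theta\|\gamma\|^2$ is finite, and $N$ is positive and continuous. By (\ref{e:delta}),
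\[
\frac\tau2E_\theta\|\gamma\|^q\leq-E_\theta\langle\gamma,X-\theta\rangle=-\dv_\theta E_\theta\gamma .
\]
The divergence theorem on $B_r$ gives
\begin{equation}\label{e:flux}
J(r)\leq r^{p-1}\,\overline E_r\|\gamma\|\leq r^{p-1}N(r).
\end{equation}
Since $q-1=1/(s-1)$, it follows that $J^{-q}J'\geq\frac\tau2r^{-(p-1)/(s-1)}$. Hence
\[
J(r)^{-1/(s-1)}\geq\frac{\tau(q-1)}2\int_r^\infty t^{-(p-1)/(s-1)}\,dt .
\]
The integral must be finite. This gives $p>s$, and then (\ref{e:J}).

Now let $\gamma=G(v_\pi)$, so that $\|v_\pi\|=c'(\|\gamma\|)$. By Jensen's inequality and (\ref{e:flux}),
\[
\overline E_r\|v_\pi\|\leq N+\frac{q\tau}2N^{q-1}=N+\frac{qJ'}{r^{p-1}N}\leq N+q\,\frac{J'}J .
\]
H\"older's inequality and (\ref{e:J}) give
\[
\int_r^{2r}N\leq Ar^{1/s}\{r^{1-p}J(2r)\}^{1/q}\leq Ar^{2-s}.
\]
Since $s>2$, the function $N$ is integrable on $[1,\infty)$. Using (\ref{e:J}) again,
\begin{equation}\label{e:intv}
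\int_1^r\overline E_t\|v_\pi\|\,dt\leq A+q(p-s)\log r .
\end{equation}

The convex function $\log m_\pi(x)+\|x\|^2/2$ lies above an affine function and below $\log m_\pi(0)+\langle x,x+v_\pi(x)\rangle$. Also $E_\theta\|v_\pi\|^2<\infty$. So $\log m_\pi(X)$ is integrable for every $\theta$, and Lemma \ref{l:stein} gives $\nabla_\theta E_\theta\log m_\pi=E_\theta v_\pi$. The derivative of $\overline E_r\log m_\pi$ is thus at least $-\overline E_r\|v_\pi\|$, and (\ref{e:logm}) follows from (\ref{e:intv}). \cqfd

\medskip
For $\beta>0$, let $\pi_\beta$ be the hierarchical prior of Strawderman \cite{st71}. Given $\lambda$, $\theta\sim N_p(0,\frac{1-\lambda}\lambda I_p)$, and $\lambda$ has the measure $\lambda^{(\beta-p)/2-1}d\lambda$ on $(0,1)$. This prior is proper exactly when $\beta>p$. Its marginal is proportional to $\int_0^1\lambda^{\beta/2-1}e^{-\lambda r^2/2}d\lambda\asymp(1+r)^{-\beta}$, where $r=\|x\|$. An integration by parts gives
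\[
v_{\pi_\beta}(x)=-\phi_\beta(r)\frac x{r^2},\qquad
\phi_\beta(r)=\beta-\frac2{\int_0^1\lambda^{\beta/2-1}e^{(1-\lambda)r^2/2}\,d\lambda}.
\]
The function $\phi_\beta$ increases strictly from $0$ to $\beta$, and $\phi_\beta(r)\leq r^2$. The generalized Bayes estimator is
\begin{equation}\label{e:deltabeta}
\delta^{(\beta)}=X-g\!\left(\frac{\phi_\beta(\|X\|)}{\|X\|}\right)\frac X{\|X\|}.
\end{equation}

\begin{proposition}\label{p:straw}
Under the power balanced loss, $\delta^{(\beta)}$ is admissible if and only if $\beta\geq p-s$. It is minimax if and only if $\beta\leq q(p-s)$, and its risk is then smaller than that of $X$ at every $\theta$.
\end{proposition}
\paragraph{Proof} By (\ref{e:power}), $b_{\pi_\beta}(r)\leq A(1+r)^{2-s}$ for all $r$, and $b_{\pi_\beta}(r)\asymp r^{2-s}$ for $r\geq1$. Since $1+\|y\|\leq(1+\|x\|)(1+\|x-y\|)$, the prior is regular. We have $M(r)\asymp r^{p-1-\beta}$ for $r\geq1$. If $\beta\geq p-s$, both terms of the minimum in (\ref{e:radial}) are at least $1/(Ar)$. If $\beta<p-s$, the second term is of order $r^{-1-(p-s-\beta)}$, which is integrable. Theorem \ref{t:brown} gives the first assertion.

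Write $\gamma=-\psi(r)x/r$ with $\psi=g(\phi_\beta/r)$. This field is Lipschitz. Since $\phi_\beta'\geq0$, Lemma \ref{l:convex} i) gives $\psi'\geq-(s-1)\psi/r$, and so
\[
\dv\gamma=-\psi'-(p-1)\frac\psi r\leq-(p-s)\frac\psi r .
\]
Applying (\ref{e:rho}) to $c$ gives $c(\psi)\leq\psi c'(\psi)/q=\psi\phi_\beta/(qr)$. By Lemma \ref{l:stein},
\[
\Delta(\gamma,\theta)\leq E_\theta\left[\frac{\psi(\|X\|)}{\|X\|}\left\{\frac{\phi_\beta(\|X\|)}q-(p-s)\right\}\right].
\]
This is negative if $\beta\leq q(p-s)$.

Conversely, $\overline E_r\log m_{\pi_\beta}\leq A-\beta\log r$, because $\log(1+\|X\|)\geq\log(1+r)-\log(1+\|X-\theta\|)$. If $\delta^{(\beta)}$ is minimax, (\ref{e:logm}) forces $\beta\leq q(p-s)$. \cqfd

\begin{theorem}\label{t:thresholds}
Let $X\sim N_p(\theta,I_p)$. Consider the power balanced loss with $1<q<2$ and $0<\omega<1$, and let $s=q/(q-1)$.
\begin{itemize}
\item[i)] The MLE is inadmissible if and only if $p>s$. In that case $\delta^{(p-s)}$ is admissible and dominates it.
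\item[ii)] A proper Bayes minimax estimator exists if and only if $p>s^2$.
\end{itemize}
\end{theorem}
\paragraph{Proof} i) An estimator that dominates $X$ is minimax, so Proposition \ref{p:flux} gives $p>s$. The converse is Proposition \ref{p:straw} with $\beta=p-s$.

ii) The inequality $q(p-s)>p$ is equivalent to $p>s^2$. If it holds, any $\beta$ with $p<\beta\leq q(p-s)$ gives a proper prior and a minimax estimator.

Conversely, let $\pi$ be any proper prior with $\delta_\pi$ minimax. The marginal $m_\pi$ is integrable, so it is not constant and $\delta_\pi\neq X$. By Jensen's inequality and (\ref{e:logm}), $\overline E_rm_\pi(X)\geq A^{-1}r^{-q(p-s)}$ for $r\geq1$. On the other hand,
\[
\sigma\int_0^\infty r^{p-1}\,\overline E_rm_\pi(X)\,dr=\pi(\R^p)<\infty .
\]
Hence $q(p-s)>p$. \cqfd

\medskip
Both terms of the energy $\mathcal E_\pi$ are needed. For the uniform prior $b_\pi=0$, and the first term alone gives the threshold $p=s$. For a spherical prior with $m_\pi\asymp r^{s-p}(\log r)^\alpha$ and $\|v_\pi\|\asymp1/r$ at infinity, (\ref{e:radial}) gives admissibility exactly when $\alpha\leq1$. The first term alone would allow $\alpha\leq s-1$.

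The critical dimension tends to infinity as $q$ decreases to $1$. If $\rho(t)=t^q$ with $0<q\leq1$, the MLE is admissible in every dimension. Indeed $c(t)\geq\frac12\min(1,\tau)\,t$ in that case, while the proper prior with density $e^{-\varepsilon\|\theta\|}$ has $\|v_\pi\|\leq\varepsilon$. For small $\varepsilon$, $X$ is its unique Bayes estimator.

\subsection{Polynomial shrinkage estimators}
By (\ref{e:power}) and (\ref{e:deltabeta}), the correction made by the admissible estimator $\delta^{(p-s)}$ is asymptotic to
\[
-\Big(\frac{2(p-s)}{q\tau}\Big)^{s-1}\frac X{\|X\|^s}\qquad\text{as }\|X\|\to\infty .
\]
When $s=2k$, this is a multiple of the $k$th term of the polynomial estimators of \cite{bth21}. We now consider all estimators
\begin{equation}\label{e:poly}
\delta=\Big(1-\sum_{j=k}^n\frac{a_j}{\|X\|^{2j}}\Big)X,\qquad 1\leq k\leq n,\quad a_k\neq0,\quad a_n\neq0 .
\end{equation}

\begin{theorem}\label{t:poly}
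Let $X\sim N_p(\theta,I_p)$, and consider the power balanced loss with $1<q<2$.
\begin{itemize}
\item[i)] If the estimator (\ref{e:poly}) is minimax, then $2k\geq s$ and $p>4n-2$.
\item[ii)] Let $2k\geq s$, $p>4k-2$ and $a>0$. Then $(1-a/\|X\|^{2k})X$ dominates $X$ if and only if
\begin{equation}\label{e:range}
\tau a^{q-1}\mu\big(q(2k-1)\big)+a\,\mu(4k-2)\leq2(p-2k)\,\mu(2k).
\end{equation}
\end{itemize}
Consequently, some estimator of the form (\ref{e:poly}) dominates $X$ if and only if $p>4\lceil s/2\rceil-2$. No such estimator with a nonzero James-Stein term is minimax, in any dimension.
\end{theorem}
\paragraph{Proof} i) Near the origin $\|\gamma(x)\|^2\asymp\|x\|^{2-4n}$, so finite risk requires $p>4n-2$. For large $r$, the event $\|X-\theta\|\leq1$ shows that $N(r)\geq A^{-1}r^{1-2k}$. Hence $J(2r)\geq A^{-1}r^{p-q(2k-1)}$. Comparison with (\ref{e:J}) gives $q(2k-1)\geq s$. Since $s/q=s-1$, this is $2k\geq s$.

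ii) We have $\dv(x/\|x\|^{2k})=(p-2k)/\|x\|^{2k}$, so Lemma \ref{l:stein} gives
\[
2\Delta(\gamma,\theta)=\tau a^qE_\theta\|X\|^{-q(2k-1)}+a^2E_\theta\|X\|^{-(4k-2)}-2a(p-2k)E_\theta\|X\|^{-2k}.
\]
Thus (\ref{e:range}) says that $\Delta(\gamma,0)\leq0$, which is necessary for domination. The hypotheses give $2k\leq q(2k-1)<4k-2<p$. By Lemma \ref{l:ratio}, the quotient $\Delta(\gamma,\theta)/E_\theta\|X\|^{-2k}$ is strictly smaller at every $\theta\neq0$ than at the origin. So (\ref{e:range}) is also sufficient.

Condition (\ref{e:range}) holds for small $a$. The last assertions follow on taking $k=\lceil s/2\rceil$ and recalling that $s>2$. \cqfd

\medskip
The estimators (\ref{e:poly}) are unbounded near the origin. By Theorem \ref{t:brown} i), none of those with finite risk is admissible.

\subsection{Spherically symmetric distributions}\label{s:sph}
Now let $X=\theta+Z$, where $Z$ has a spherically symmetric Lebesgue density $f$. We use the same letter for a radial function and for its profile. The loss is
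\begin{equation}\label{e:loss2}
\omega\rho(\|\delta-X\|)+(1-\omega)\,\ell(\|\delta-\theta\|),\qquad0<\omega<1 .
\end{equation}

\begin{theorem}\label{t:sph}
Let $\rho,\ell\in\mathcal C_q$ for some $1<q\leq2$. Assume that $\ell/\rho$ is bounded on $(0,1]$ and that $E\,\ell(\|Z\|)<\infty$. Under the loss (\ref{e:loss2}), $X$ is inadmissible if and only if
\begin{equation}\label{e:test}
\int_1^\infty\rho'(r^{1-p})\,dr<\infty .
\end{equation}
In particular, for $\rho(t)=t^q$ and $\ell(t)=t^\alpha$ with $q\leq\alpha\leq2$, it is inadmissible if and only if $p>q/(q-1)$.
\end{theorem}

The choices $\ell=\rho$ and $\ell(t)=t^2$ always make $\ell/\rho$ bounded on $(0,1]$. The density need not be unimodal or bounded.

\paragraph{Proof} The function $\Lambda(z)=\ell(\|z\|)$ is convex and continuously differentiable. We first check that
\begin{equation}\label{e:taylor}
0\leq\Lambda(z+y)-\Lambda(z)-\langle\nabla\Lambda(z),y\rangle\leq6\,\ell(\|y\|).
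\end{equation}
If $\|z\|\geq\|y\|>0$, concavity of $\ell(\sqrt t)$ bounds the remainder by $\ell'(\|z\|)\|y\|^2/(2\|z\|)$. This is at most $\|y\|\ell'(\|y\|)/2\leq\ell(\|y\|)$. If $\|z\|<\|y\|$, the remainder is at most $\ell(2\|y\|)+\|y\|\ell'(\|y\|)$, and (\ref{e:rho}) applies.

Put $F(z)=\int_{\|z\|}^\infty\ell'(t)f(t)\,dt$. This function is radially nonincreasing, and $\int F=E[\|Z\|\ell'(\|Z\|)]/p$ is positive and finite. Also $E\,\ell'(\|Z\|)<\infty$. Let $\eta$ be a bounded, locally Lipschitz field with bounded divergence. The divergence theorem on each ball about $\theta$ gives
\begin{equation}\label{e:div}
E\langle\nabla\Lambda(Z),\eta(\theta+Z)\rangle=(F*\dv\eta)(\theta).
\end{equation}

\emph{Suppose that (\ref{e:test}) holds.} The function $\zeta(x)=\rho\big((1+\|x\|)^{1-p}\big)$ is positive, bounded and Lipschitz. It is integrable by (\ref{e:rho}) and (\ref{e:test}). The radial function $h=f*\zeta$ has the same four properties. Define
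\[
\eta(x)=-\frac x{\|x\|^p}\int_0^{\|x\|}t^{p-1}h(t)\,dt .
\]
Then $\dv\eta=-h$, and $\|\eta(x)\|\leq A_1(2+\|x\|)^{1-p}$ for a constant $A_1$. Moreover
\[
(F*\zeta)(x)\geq\rho\big((2+\|x\|)^{1-p}\big)\int_{B_1}F,
\]
and the last integral is positive.

Take $\gamma=\varepsilon\eta/A_1$ with $0<\varepsilon\leq1$. Then $\|\gamma\|\leq1$, and (\ref{e:rho}) gives
\[
\rho(\|\gamma\|)+\ell(\|\gamma\|)\leq A\varepsilon^q\,F*\zeta .
\]
By (\ref{e:taylor}) and (\ref{e:div}), the risk of $X+\gamma$ minus that of $X$ is at most
\[
\big\{A\varepsilon^q-(1-\omega)\varepsilon/A_1\big\}\,(F*h)(\theta).
\]
For small $\varepsilon$ this is negative at every $\theta$.

\emph{Suppose that (\ref{e:test}) fails.} Let $X+\gamma$ be at least as good as $X$, with $\gamma$ not almost everywhere zero. We derive a contradiction. To compare averages against $F$ and against $f$, we smooth with a kernel adapted to $F$. Put $F_1=F/\int F$, and let $W$ be the probability density proportional to
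\[
e^{-\sqrt{1+\|x\|^2}}*\sum_{n\geq0}2^{-n}F_1^{*n},
\]
where $F_1^{*0}$ is the unit mass at the origin. Then
\begin{equation}\label{e:W}
\|\nabla W\|\leq W,\qquad W*f\geq\big(Ee^{-\|Z\|}\big)W,\qquad W*F_1\leq2W .
\end{equation}

The function $\omega f*\rho(\|\gamma\|)$ is bounded by the constant risk of $X$. By (\ref{e:W}), $U=W*\rho(\|\gamma\|)$ is bounded, continuous and positive. Jensen's inequality gives $W*\|\gamma\|\leq\rho^{-1}(U)$, so $W*\gamma$ is bounded and has bounded derivatives.

Convolve the risk inequality with $W$, and use the lower bound in (\ref{e:taylor}). The resulting integrals converge absolutely by the preceding bounds. Applying (\ref{e:div}) to $W*\gamma$, and then (\ref{e:W}), we obtain
\[
U\leq-A\dv(F_1*W*\gamma),\qquad\|F_1*W*\gamma\|\leq2\rho^{-1}(U).
\]
Let $\overline U(r)$ be the mean of $U$ on the sphere of radius $r$, and put $V(r)=\int_0^rt^{p-1}\overline U(t)\,dt$. The divergence theorem and the concavity of $\rho^{-1}$ give $V\leq A_2r^{p-1}\rho^{-1}(\overline U)$ for a constant $A_2$. Hence $y(r)=V(r)/(A_2r^{p-1})$ is bounded, and
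\begin{equation}\label{e:ode}
V'\geq r^{p-1}\rho(y).
\end{equation}
If $p=1$, then $y$ is positive and increasing, so (\ref{e:ode}) makes it unbounded. This is a contradiction.

For $p\geq2$, put $S=y^{-1/(p-1)}$ and $z=S/r=(A_2/V)^{1/(p-1)}$. Define
\[
\chi(t)=\frac{t^{p-1}\rho(t^{1-p})}{(p-1)A_2}.
\]
This function is positive and nonincreasing. Its integral at infinity diverges, by (\ref{e:rho}) and the failure of (\ref{e:test}). Inequality (\ref{e:ode}) reads $z'\leq-z\chi(S)$, and $S'=z+rz'\leq z$. Therefore $\chi(S)S'\leq-z'$, and
\[
\int_{S(1)}^{S(r)}\chi(t)\,dt\leq z(1)\qquad(r\geq1).
\]
It follows that $S$ is bounded on $[1,\infty)$. Then $\chi(S)$ is bounded away from zero, so $z$ decreases exponentially and $S=rz\to0$. This contradicts the boundedness of $y$. \cqfd

\section{Numerical illustration}
Table 1 evaluates the thresholds of Theorems \ref{t:thresholds} and \ref{t:poly}. The entries are exact and hold for every $0<\omega<1$. The first row is the classical case.

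\begin{table}[ht]
\caption{Least dimension for each phenomenon, under normal errors and the power balanced loss}
\centering
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
$q$ & $s$ & MLE & Polynomial improvement & Proper Bayes\\
 & & inadmissible & (lowest degree) & minimax\\
\hline
$2$ & $2$ & 3 & 3 \ (1) & 5\\
$7/4$ & $7/3$ & 3 & 7 \ (2) & 6\\
$3/2$ & $3$ & 4 & 7 \ (2) & 10\\
$4/3$ & $4$ & 5 & 7 \ (2) & 17\\
$6/5$ & $6$ & 7 & 11 \ (3) & 37\\
$8/7$ & $8$ & 9 & 15 \ (4) & 65\\
\hline
\end{tabular}
\end{table}

For $q=4/3$, $k=2$ and $p\geq7$, condition (\ref{e:range}) becomes
\[
\tau a^{1/3}+\frac a{p-6}\leq2(p-4).
\]
With $\omega=1/2$ and $p=10$, it holds for $a=8$. So $(1-8/\|X\|^4)X$ dominates the MLE, and its risk ratio at the origin is $13/15$. Under the same loss, $(1-a/\|X\|^2)X$ fails to be minimax for every $a\neq0$.

\section{Appendix}
\paragraph{Proof of Lemma \ref{l:convex}} i) Since $c'(t)\geq t$ and $c''\geq1$, we have $g(t)\leq t$ and $g'\leq1$. The bounds $q-1\leq tc''/c'\leq1$ become $1\leq tg'/g\leq s-1$ for the inverse function. Integrating $(tg)'=g+tg'$ gives $2H\leq tg\leq sH$, and one more integration gives the bounds on $H(\lambda t)$. In the same way, $\kappa$ is nondecreasing and
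\begin{equation}\label{e:kappa}
\kappa(\lambda t)\leq\lambda^{s-2}\kappa(t)\qquad(\lambda\geq1).
\end{equation}
At $y\neq0$, the Jacobian of $G$ is symmetric. Its eigenvalue is $g'(\|y\|)$ in the radial direction and $\kappa(\|y\|)$ in the others. Both are at most $1$, so $G$ is Lipschitz.

ii) These eigenvalues lie between $\kappa(\|y\|)$ and $(s-1)\kappa(\|y\|)$. By Taylor's formula,
\[
D(v,w)\asymp\|w\|^2\int_0^1(1-t)\,\kappa(\|v+tw\|)\,dt .
\]
We always have $\|v+tw\|\leq\|v\|+\|w\|$. The lower bound $\|v+tw\|\geq(\|v\|+\|w\|)/6$ holds for $t\leq1/4$ when $\|v\|\geq\|w\|/2$, and for $t\geq3/4$ otherwise. By (\ref{e:kappa}),
\[
D(v,w)\asymp\kappa(\|v\|+\|w\|)\,\|w\|^2\asymp\{\kappa(\|v\|)+\kappa(\|w\|)\}\,\|w\|^2 .
\]
Finally, $\kappa(\|w\|)\|w\|^2\asymp H(w)$ by part i). \cqfd

\paragraph{Proof of Lemma \ref{l:blyth}} i) Let $\Pi_n\geq\Pi_0\neq0$, and let $\gamma'$ be at least as good as $\gamma$. Since $c(\|y\|)-\|y\|^2/2$ is convex,
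\[
\Delta\Big(\frac{\gamma+\gamma'}2,\theta\Big)\leq\Delta(\gamma,\theta)-\frac18E_\theta\|\gamma-\gamma'\|^2 .
\]
Hence $\mathcal R(\gamma,\Pi_n)\geq\frac18\int\|\gamma-\gamma'\|^2m_{\Pi_0}\,dx$. Letting $n\to\infty$ gives $\gamma'=\gamma$ almost everywhere.

ii) Suppose that no such sequence exists. By homogeneity there is an $\varepsilon>0$ such that
\begin{equation}\label{e:gap}
\mathcal R(\gamma,\Pi)\geq\varepsilon\,\Pi(\{0\})
\end{equation}
for every finitely supported $\Pi$. Put $t(\theta)=\Delta(\gamma,\theta)-\varepsilon\mathbf 1_{\{0\}}(\theta)$. For a finite set $\Theta\ni0$ and a number $\eta>0$, let
\[
\mathcal K(\Theta,\eta)=\{\gamma':\ \Delta(\gamma',\theta)\leq t(\theta)+\eta\ \text{ for all }\theta\in\Theta\}.
\]

We claim that this set is not empty. Otherwise $t+\eta$ lies outside the convex set of vectors in $\R^\Theta$ that majorize some $\Delta(\gamma',\cdot)$. A separating hyperplane then gives a probability measure $\Pi$ on $\Theta$ such that
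\[
\int\Delta(\gamma',\theta)\,\Pi(d\theta)\geq\int t\,d\Pi+\eta
\]
for every $\gamma'$ of finite risk. The Bayes correction $G(v_\Pi)$ grows at most linearly, so its risk is finite. Substituting it gives $\mathcal R(\gamma,\Pi)\leq\varepsilon\Pi(\{0\})-\eta$, contrary to (\ref{e:gap}).

Each $\mathcal K(\Theta,\eta)$ is convex, bounded in $L^2(\varphi\,dx)$, and closed by Fatou's lemma. It is therefore weakly compact. These sets have the finite intersection property, so they have a common element $\gamma'$. It satisfies $\Delta(\gamma',\theta)\leq t(\theta)$ for all $\theta$, and thus $X+\gamma'$ dominates $X+\gamma$. This contradicts admissibility. \cqfd

\section*{Conclusion}
Under the balanced losses studied here, the behaviour of the fit term near zero determines the dimension in which shrinkage starts to help. For normal errors, squared-error precision and the fit term $\|\delta-X\|^q$ with $1<q<2$, the MLE is inadmissible exactly for $p>s$, and proper Bayes minimax estimators exist exactly for $p>s^2$. Polynomial improvements must begin with a higher power of $1/\|X\|^2$. For regular priors, a nonlinear capacity decides admissibility.

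Two questions remain open. We have not characterized admissibility for priors that fail condition (\ref{e:reg}). For spherical errors we have settled only the admissibility of $X$, and we do not know whether the threshold $s^2$ persists there.

\end{document}
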